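\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\lambdab}{\boldsymbol{\lambda}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\deltab}{\boldsymbol{\delta}}
\newcommand{\vb}{\boldsymbol{v}}

\title{Arctan-skewing: a short proof of the Fisher Information singularity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Ley and Loizidou that identifies the symmetric densities on the hypertorus whose arctan-skewed version has a singular Fisher Information matrix at symmetry. The existing proof treats a transport equation by the method of characteristics. We use instead the product rule and the fact that a derivative vanishes at an extremum. The proof holds in every dimension and for every differentiable base density, zeros allowed. It also covers directions with vanishing coordinates, for which the earlier computation is incomplete.
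\end{abstract}

\noindent\textbf{Keywords:} Directional statistics; Fisher Information; Maximum principle; Skewness; Toroidal data.

\section{Introduction}\label{sec: intro}

Asymmetric data are often modelled by multiplying a symmetric density with a factor that moves mass from one side of its center to the other. This construction, popularized by the skew-normal distribution of \cite{azzalini}, leaves the normalizing constant untouched. Its weak point is that a small amount of skewness may be indistinguishable, to first order, from a small shift. The Fisher Information matrix is then singular at symmetry, and the usual likelihood asymptotics break down. On Euclidean spaces the phenomenon was explained in \cite{HallinLey}, where it is traced to a match between the symmetric density and the exponential family generated by a primitive of the skewness score.

For angular data, the standard construction of this type is sine-skewing, studied in \cite{AbePewsey} on the circle and in \cite{AmeijeirasLey} on the hypertorus $\mathcal{T}_d=[-\pi,\pi)^d$. Its singular cases include the von Mises and Cosine densities; they were investigated in \cite{LeyVerdebout} for $d=1$ and in \cite{Schutte} for general $d$. To avoid these cases, Ley and Loizidou \cite{LeyLoizidou} introduced arctan-skewing. Their main result, Theorem~1 of \cite{LeyLoizidou}, says that singularity occurs exactly when a certain reweighting $h_0$ of the symmetric density is invariant under translations in some direction $\alphab$. The proof follows that of \cite{Schutte}. A linear relation between the scores is written as a transport equation, this equation is made homogeneous, and the result is reduced to an ordinary differential equation along characteristic curves. The second step divides by the coordinates of $\alphab$, and it needs a further argument when some of them are zero.

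In the present paper, we prove the theorem by evaluating the relation between the scores at a single well-chosen point. The statement, the function $h_0$ and its role as an integrating factor are due to \cite{LeyLoizidou}, with antecedents in \cite{HallinLey,Schutte}, and looking at an extremum is the classical device behind maximum principles. Our contribution is the choice of the function to be maximized, together with a closed form for the weight in $h_0$ that reduces the remaining calculations to one line each. Section~\ref{sec: model} contains the model, the theorem and two by-products. We compare our argument with the earlier one in Section~\ref{sec: final}, and Section~\ref{sec: technical details} contains the proofs.

\section{The arctan-skewed model and its singularities}\label{sec: model}

\subsection{The model and its scores}

Let $\mathcal{F}$ be the class of functions $f_0:\R^d\to[0,\infty)$ that are $2\pi$-periodic in each coordinate, satisfy $f_0(-\thetab)=f_0(\thetab)$ and integrate to $1$ over $\mathcal{T}_d$. The arctan-skewed version of $f_0\in\mathcal{F}$, with location $\mub\in\mathcal{T}_d$ and skewness $\lambdab\in\R^d$, is the density
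\begin{equation}\label{eq: model}
\thetab\mapsto f_0(\thetab-\mub)\left(1+\frac{2}{\pi d}\sum_{i=1}^d\arctan\left(\frac{\lambda_i\sin(\theta_i-\mu_i)}{1+\sin^2(\theta_i-\mu_i)}\right)\right).
\end{equation}
For $\deltab\in\R^d$, the reweighted density of \cite{LeyLoizidou} is
\begin{equation}\label{eq: h}
h_0(\thetab):=f_0(\thetab)\exp\left(\sum_{i=1}^d\delta_i\,u(\theta_i)\right),
\qquad
u(x):=\log\frac{\sec^2(x/2)-2\sqrt2+2}{\sec^2(x/2)+2\sqrt2+2}.
\end{equation}
Multiplying numerator and denominator by $\cos^2(x/2)=(1+\cos x)/2$ gives
\begin{equation}\label{eq: closed form}
u(x)=\log\frac{(\sqrt2-1)(\sqrt2-\cos x)}{(\sqrt2+1)(\sqrt2+\cos x)}.
\end{equation}
This form defines $u$ at the odd multiples of $\pi$ as well. It shows that $u$ is analytic and $2\pi$-periodic, with
\[
u'(x)=\frac{\sin x}{\sqrt2-\cos x}+\frac{\sin x}{\sqrt2+\cos x}=\frac{2\sqrt2\,\sin x}{1+\sin^2x}.
\]
Being analytic and non-constant, $u'$ is constant on no interval.

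Now let $f_0$ be differentiable and write $\partial_i=\partial/\partial\theta_i$. Differentiating the logarithm of \eqref{eq: model}, we find that the score for $(\mub,\lambdab)$ at $\lambdab=\zerob$ is $S(\thetab-\mub)$, where
\begin{equation}\label{eq: score}
S(\thetab)=\left(-\frac{\partial_1f_0(\thetab)}{f_0(\thetab)},\ldots,-\frac{\partial_df_0(\thetab)}{f_0(\thetab)},\frac{u'(\theta_1)}{\sqrt2\,\pi d},\ldots,\frac{u'(\theta_d)}{\sqrt2\,\pi d}\right)^\intercal
\end{equation}
on $\{f_0>0\}$. The Fisher Information matrix in the vicinity of symmetry is therefore $\E_{f_0}[SS^\intercal]$, whatever the value of $\mub$. It is singular precisely when $\E_{f_0}[(\vb^\intercal S)^2]=0$ for some $\vb\neq\zerob$. We use singularity only in this form, which makes sense even if the information is not finite.

\subsection{The singularity criterion}

\begin{theorem}[Ley and Loizidou \cite{LeyLoizidou}]\label{thm: singularity}
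Let $f_0\in\mathcal{F}$ be differentiable. The model \eqref{eq: model} has a singular Fisher Information matrix at $\lambdab=\zerob$ if and only if, for some $\alphab\in\R^d\setminus\{\zerob\}$ and $\deltab\in\R^d$, the function $h_0$ in \eqref{eq: h} satisfies
\begin{equation}\label{eq: invariance}
h_0(\thetab-\mub+t\alphab)=h_0(\thetab-\mub)\qquad\text{for all }t\in\R,\ \thetab\in\mathcal{T}_d.
\end{equation}
Every such $\deltab$ is non-zero, unless the symmetric location model $f_0(\cdot-\mub)$ already has a singular Fisher Information matrix.
\end{theorem}

We prove this in Section~\ref{sec: technical details}. In \cite{LeyLoizidou}, the case of a singular symmetric model is set aside and $\deltab\neq\zerob$ is built into the definition of $h_0$. The last sentence of Theorem~\ref{thm: singularity} recovers that formulation. When the case is kept, $\deltab=\zerob$ has to be allowed, as the uniform density on the circle shows.

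\subsection{Two by-products}\label{sec: byproducts}

On the circle, \eqref{eq: invariance} means that $h_0$ is constant. By \eqref{eq: closed form}, the densities leading to singularity are thus
\[
f_0(\theta)\propto\left(\frac{\sqrt2+\cos\theta}{\sqrt2-\cos\theta}\right)^{\delta},\qquad\delta\in\R.
\]
In this form one can recognize $\delta=1$ as a known distribution. The family of \cite{KatoJones} contains the symmetric densities
\[
\frac1{2\pi}\left(1+2\gamma\,\frac{\cos\theta-\rho}{1+\rho^2-2\rho\cos\theta}\right),\qquad 0\le\rho<1,\quad 0\le\gamma\le\frac{1+\rho}2.
\]
For $\rho=\sqrt2-1$ we have $1+\rho^2=2\sqrt2\rho$, and the admissible value $\gamma=2\sqrt2\rho/(2\sqrt2-1)\approx0.64$ turns the expression in parentheses into $(\sqrt2+\cos\theta)/\{(2\sqrt2-1)(\sqrt2-\cos\theta)\}$. This parameter value is an exception to the remark in \cite{LeyLoizidou} that no density from the literature leads to singularity.

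Secondly, our proof uses only that $u$ is smooth and periodic, that $u'$ is proportional to the skewness score, and that $u'$ is constant on no interval. With $\cos$ in place of $u$, it therefore also gives the criterion of \cite{Schutte} for sine-skewing, with the condition $\alphab\neq\zerob$. For neither mechanism can one demand that all coordinates of $\alphab$ be non-zero. Indeed, take $f_0(\theta_1,\theta_2)\propto\exp(-u(\theta_1)+\cos\theta_2)$ with $u$ as in \eqref{eq: closed form}. This density leads to singularity under both mechanisms. Since $u'$ and $\sin$ are not proportional, $\alphab$ must be a multiple of $(1,0)^\intercal$ for arctan-skewing and of $(0,1)^\intercal$ for sine-skewing.

\section{Discussion}\label{sec: final}

In this paper, we have reduced the singularity criterion to one identity, equation \eqref{eq: identity} below, and one evaluation at a maximum. No differential equation has to be solved and no characteristic curves are needed.

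The argument also settles a point left open in \cite{LeyLoizidou}. Let $\alpha_i$ and $\beta_i$ be the coefficients of the $i$th location and skewness scores in a linear relation. Differentiating $h_0$ in the direction $\alphab$ produces the term $\alpha_i\delta_iu'(\theta_i)h_0$. If $\alpha_i=0$, no choice of $\delta_i$ lets this term absorb a non-zero $\beta_i$. The passage to a homogeneous equation thus presupposes that $\alpha_i=0$ forces $\beta_i=0$. We collect the unabsorbed terms in a function $c$, and the maximum of $|ch_0|$ disposes of all of them at once.

Finally, singularity gives a relation between the scores only almost everywhere, whereas the proofs in \cite{LeyLoizidou,Schutte} start from a pointwise relation. For continuously differentiable $f_0$ the two agree by continuity. Lemma~\ref{lem: everywhere} below serves only to cover densities that are merely differentiable.

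\section{Technical details}\label{sec: technical details}

Given $\alphab\in\R^d$, we write $D=\sum_{i=1}^d\alpha_i\partial_i$ for the derivative in the direction $\alphab$.

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm: singularity}.}]
By \eqref{eq: score}, the non-trivial linear combinations of the scores are the functions $R/f_0$, where
\[
R:=Df_0+f_0\sum_{i=1}^d\beta_i\,u'(\theta_i),\qquad(\alphab,\betab)\neq\zerob.
\]
The zeros of $f_0$ are minima, so $R$ vanishes there. Hence singularity means that some such $R$ vanishes almost everywhere, or equivalently, by Lemma~\ref{lem: everywhere}, everywhere. On the other hand, \eqref{eq: invariance} means that $Dh_0\equiv0$. The product rule links the two conditions: for every $\deltab$,
\begin{equation}\label{eq: identity}
Dh_0+c\,h_0=R\,e^{\sum_i\delta_iu(\theta_i)},\qquad\text{where}\quad c:=\sum_{i=1}^d(\beta_i-\alpha_i\delta_i)\,u'(\theta_i).
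\end{equation}

If $Dh_0\equiv0$ with $\alphab\neq\zerob$, take $\beta_i=\alpha_i\delta_i$. Then $c\equiv0$, and so $R\equiv0$.

Conversely, let $R\equiv0$. Take $\delta_i=\beta_i/\alpha_i$ if $\alpha_i\neq0$, and $\delta_i=0$ otherwise. Then $c$ depends only on those $\theta_i$ for which $\alpha_i=0$, so $Dc\equiv0$ and \eqref{eq: identity} gives
\[
D(c\,h_0)=c\,Dh_0=-c^2h_0.
\]
The continuous periodic function $|c\,h_0|$ attains its maximum. At such a point $c\,h_0$ has an extremum, so the left-hand side vanishes and hence $c\,h_0=0$ there. The maximum is therefore zero, and
\[
Dh_0=-c\,h_0\equiv0.
\]
Moreover $\alphab\neq\zerob$. Otherwise $c=\sum_i\beta_iu'(\theta_i)$, with $\betab\neq\zerob$, would vanish on the non-empty open set $\{h_0>0\}$, although $u'$ is constant on no interval.

For the last assertion, if \eqref{eq: invariance} holds with $\deltab=\zerob$, then $Df_0\equiv0$, so the location scores alone are linearly dependent.
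\end{proof}

\begin{lemma}\label{lem: everywhere}
Let $g:\R^d\to\R$ be differentiable and $k:\R^d\to\R$ continuous. If $Dg=k$ almost everywhere, then $Dg=k$ everywhere.
\end{lemma}

\begin{proof}[\rm\textbf{Proof of Lemma~\ref{lem: everywhere}.}]
We use the fundamental theorem of calculus in the form of \cite[Theorem~7.21]{Rudin}: if $G$ is differentiable at every point of $[a,b]$ and $G'$ is Lebesgue integrable there, then $G(b)-G(a)=\int_a^bG'$. By Fubini's theorem, for almost every $\thetab$ the derivative of $r\mapsto g(\thetab+r\alphab)$ equals $k(\thetab+r\alphab)$ for almost every $r$. For these $\thetab$,
\[
g(\thetab+t\alphab)-g(\thetab)=\int_0^tk(\thetab+r\alphab)\,\mathrm{d}r\qquad\text{for all }t\in\R.
\]
Both sides are continuous in $\thetab$, so this holds for every $\thetab$. Differentiating at $t=0$ gives the claim.
\end{proof}

\end{document}
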